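# Concepts of Concepts, Provably: Cascaded Sparse Autoencoders Learn Nested Frequent Conjunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A cascaded sparse autoencoder (SAE) trains each level on the decoder columns of the level below. The upper levels never see an input, so it is unclear why they should find a semantic hierarchy. We determine what the jointly trained, usage-weighted $\ell_1$ cascade learns, at any depth, on sparse data with incoherent features and an **arbitrary** joint law of supports. Suppose that doubling the widths would barely lower the loss, as holds for near-minimizers at all but boundedly many doublings. Then each atom is a conjunction of true features. It consists of exactly the features shared by the inputs beneath it. A parent is obtained from its child by deleting features until the remainder has prevalence about $1/\text{width}$. The errors, measured in activation mass, do not grow with the number of features or the dimension. Consequently, near-minimizers recover a latent taxonomy with separated frequency scales, including in cases where no saturated flat SAE of any width does. We also give a computable certificate that a trained hierarchy is sound, and a splitting procedure that reaches it from any starting point.

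## 1 Introduction

SAEs decompose neural activations into sparse combinations of learned directions, called atoms [2]. Zhao et al. [1] recently proposed SAE++, which jointly trains a second SAE on the atoms of the first. They find that the second level groups related concepts, such as *Truck* and *Jeep*, under a parent such as *Vehicle*.

The reason is not evident. A hierarchy is a statement about inputs: every truck is a vehicle. The second level sees only decoder weights. If the first level recovered the true feature directions perfectly, its decoder would be the same for every hierarchy on those features. The analysis in [1] concerns two competing architectures and the existence of a suitable Level-2 encoder. It leaves open what optimizing the cascade produces.

We answer this question for a usage-weighted form of the $\ell_1$ objective. **The main observation** is that the objective forces every atom to absorb all the features its inputs share, and no others. Feature absorption [6], usually regarded as a defect, therefore writes the implications between concepts into the decoder, where the next level can read them. Our contributions are:

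- **A structure theorem** for jointly trained cascades of any depth (Theorem 4.1). It assumes no independence, density or tree structure. To our knowledge it is new even for a single SAE.
- **Conditions under which it applies.** It covers all but boundedly many doublings of the width, and all widths that fall between the frequency scales of the data (Theorem 4.2). Its semantic conclusions can also be certified and reached without global optimization (Theorem 4.3).
- **Recovery of taxonomies**, with a separation from flat SAEs (Corollary 4.4 and Section 5). We also show that a saturated cascade with width ratio two only copies its atoms (Proposition 4.5).

## 2 Related Work

**Hierarchical SAEs.** Meta-SAEs [3] factor the decoder of a trained SAE, and Levinson [4] uses such a factorization as a training penalty. Matryoshka SAEs [5] nest dictionaries of several sizes. We study the cascade of [1].

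**Dictionary Recovery.** Classical guarantees use random or semirandom supports [10, 11]. Bhaskara and Tai [12] allow arbitrary data, but bound only the reconstruction error. The closest recovery result is by Peng, Kleinberg and Garg [8]. They study a flat dictionary with a hard sparsity constraint set to the true sparsity. Under density conditions, they recover the features whose prevalence dominates the total prevalence of the tail. For two-level families they recover activation patterns, and note that the directions are not unique. We determine the feature content of the directions, which is what a cascade needs. We allow any depth and any dependence between features, and the tail need not be small.

**Absorption and Composition.** Till [18] argues that sparsity penalties favor combinations of features, and Chanin et al. [6] show that absorption lowers the loss for a parent–child pair. Tang et al. [9] relate absorption to spurious partial minima. Dorrell [7] studies our Level-1 objective without a data model. He derives first-order constraints among the learned latents that explain absorption and splitting, and he solves the infinite-width limit. Our theorem identifies which true features the atoms contain at finite width. It also gives a rigorous counterpart of the empirical frequency–width rule of Templeton et al. [13].

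**Ideas We Borrow.** Closed and frequent sets come from formal concept analysis and data mining [14, 15]; see [19] for concept lattices of SAE neurons. Deducing structure from the failure of a larger model to improve is the energy-increment argument of regularity lemmas. Błasiok et al. [16] use it to prove multicalibration at all but a few network sizes. Splitting units along an eigenvector follows [17].

## 3 Methodology

### 3.1 Preliminary: Sparse Data with Arbitrary Dependence

The true features are unit vectors $f_1,\dots,f_m\in\mathbb R^d$ with $|\langle f_i,f_{i'}\rangle|\le\mu$ for $i\ne i'$. Write $v(i)=\langle v,f_i\rangle$, and let $P_T$ be the orthogonal projector onto $\mathrm{span}\{f_i:i\in T\}$.

An input is a random vector $x$ with a hidden set $S\subseteq[m]$ of present features, such that
$$\|x\|\le1,\qquad |S|\le k,\qquad x(i)\ge a>0\quad\text{for all } i\in S.$$
The law of $(x,S)$ is otherwise arbitrary. The **prevalence** of a set $T$ is $p(T)=\Pr(T\subseteq S)$.

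The noise is $e=x-P_Sx$. We measure it by
$$\nu(n)=\sup_{\|u_1\|=\dots=\|u_n\|=1}\ \mathbb E\max_{j\le n}|\langle e,u_j\rangle|.$$
Always $\nu(n)\le\mathbb E\|e\|$ and $\nu(2n)\le2\nu(n)$. Independent isotropic noise of constant norm contributes only $O(\sqrt{\log(2n)/d})$.

### 3.2 From SAE to the Weighted Cascade

A cascade with widths $\mathbf n=(n_1,\dots,n_L)$ has unit atoms $w^\ell_1,\dots,w^\ell_{n_\ell}$ at Level $\ell$. Level 1 assigns a nonnegative code $z^1$ to each $x$. Level $\ell\ge2$ assigns a nonnegative code $z^\ell$ to each atom of Level $\ell-1$. Encoders are unrestricted and there are no biases.

**Paths.** A path of length $\ell$ is a tuple $(x,S,j_1,\dots,j_\ell)$. Along it, put
$$v_0=x,\qquad v_\ell=w^\ell_{j_\ell},\qquad r_\ell=v_{\ell-1}-\sum_jz^\ell_jw^\ell_j,$$
where $z^\ell$ is the code of the preceding node. Let $M_0$ be the law of $(x,S)$. Obtain $M_\ell$ from $M_{\ell-1}$ by giving the step to $j_\ell$ the weight $\lambda_\ell z^\ell_{j_\ell}$, where $\lambda_\ell$ is the sparsity coefficient. We call $M_\ell$ **activation mass** and write $\mathbb E_\ell$ for integration against it.

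**Joint Objective.** The loss is
$$\mathcal L=\sum_{\ell=1}^L\alpha^{\ell-1}\,\mathbb E_{\ell-1}\big[\|r_\ell\|^2+2\lambda_\ell\|z^\ell\|_1\big].\tag{1}$$
For $L=1$ this is standard nonnegative sparse coding. For $L\ge2$ it is the $\ell_1$ objective of [1], with each atom weighted by its mean activation instead of uniformly. We use these weights because dead atoms are arbitrary vectors. All levels are optimized together.

Let $\mathrm{OPT}(\mathbf n)\in[0,1]$ be the infimum of (1). It is nonincreasing in each width. We assume
$$0<\alpha\le1,\qquad 0<\lambda_\ell\le\theta_{\ell-1}/4,\qquad\text{where }\ \theta_0=a,\quad\theta_\ell=\lambda_\ell\theta_{\ell-1}/8.$$
The letters $C,C_1$ denote constants that depend only on $k,a,\alpha,L,\lambda_1,\dots,\lambda_L$.

**Admissibility and Saturation.** Define the cost of encoding a node by $c_{L+1}=0$ and
$$c_\ell=\|r_\ell\|^2+\lambda_\ell\sum_jz^\ell_j\big(2+\alpha c_{\ell+1}(j)\big),\tag{2}$$
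so that $\mathcal L=\mathbb E_0c_1$. A cascade is **admissible** if every cost is at most 1. The zero code costs at most 1. Hence zeroing the offending codes, from the top level down, makes any cascade admissible without raising its loss.

An admissible cascade is **$\eta$-saturated** if $\mathcal L\le\mathrm{OPT}(2\mathbf n)+\eta$.

**Feature Sets.** Put $T^\ell_j=\{i:w^\ell_j(i)\ge\theta_\ell\}$. Along a path, put $T_0=S$ and $T_\ell=T^\ell_{j_\ell}$.

### 3.3 Discussion and Insight: Why the Decoder Contains the Hierarchy

Consider one level. If splitting an atom $w$ in two does not help, then the residual is close to $\lambda w$ in every fixed direction, on the inputs where $w$ fires. Atoms that fire together therefore agree in sign with the residual, and cannot cancel one another.

Without cancellation, an atom cannot contain a feature that is absent from the input. Moreover, every present feature leaves a positive trace in the residual. A feature that is often present when $w$ fires must therefore appear in $w$. The proof makes this reasoning precise and carries it through the coupling between levels.

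## 4 Theoretical Analysis

We first describe saturated cascades, then show when saturation holds, and finally treat taxonomies. **Appendix B contains the proofs.**

### 4.1 What the Cascade Learns

**Theorem 4.1 (Cascades Learn Nested Frequent Conjunctions).** *Consider an $\eta$-saturated cascade, and let $\varepsilon=(\eta+\mu+\nu(n_1))^{1/4}$. The following hold at every level $\ell$.*

**(a) Purity.** $\mathbb E_\ell\|v_\ell-P_{T_\ell}v_\ell\|\le C\varepsilon$.

**(b) Nesting.** *Outside $M_\ell$-mass $C\varepsilon$,*
$$T_\ell\subseteq T_{\ell-1}\subseteq\dots\subseteq T_1\subseteq S.$$

**(c) Closure.**
$$\sum_j\ \max_{i\notin T^\ell_j}\ M_\ell(j_\ell=j,\ i\in S)\le C\varepsilon.$$

**(d) Granularity.** *For every $\Gamma\ge1$, outside $M_\ell$-mass $C\varepsilon+1/\Gamma$,*
$$p(T_\ell)\ge\frac1{\Gamma n_\ell}\qquad\text{and}\qquad p(T_\ell\cup\{i\})<\frac{C_1}{n_\ell}\quad\text{for all }i\in T_{\ell-1}\setminus T_\ell.$$

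**(e) Coverage.** *Outside $M_{\ell-1}$-mass $C\varepsilon$, every $i\in T_{\ell-1}$ with $p(\{i\})\ge k/n_\ell$ satisfies*
$$\sum_{j:\,i\in T^\ell_j}z^\ell_j\ge\theta_{\ell-1}/4.$$

**Weights Determine Meaning.** Parts (b) and (c) form a zero–one law. Among the inputs beneath a typical atom, nearly all contain its entire feature set, while any other given feature is rare. This holds at every level, although only Level 1 sees inputs.

**Width Determines Abstraction.** By (d), a parent's feature set is a maximal subset of its child's among those with prevalence at least about $1/n_\ell$.

**The Levels Are Active.** Iterating (e) shows that the total mass of $M_\ell$ is at least $P/C-C\varepsilon$. Here $P$ is the probability that $S$ contains a feature of prevalence at least $k/\min_{t\le\ell}n_t$. When $P$ is bounded below, the error bounds are therefore also relative bounds.

### 4.2 When the Cascade Is Saturated

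Call $\mathbf n$ **$\Gamma$-resolved** if, for each $\ell$, we have $n_\ell\ge\Gamma$ and
$$\Pr\Big(\text{some }T\subseteq S\text{ has }\ \frac1{\Gamma n_\ell}\le p(T)<\frac\Gamma{n_\ell}\Big)\le\frac1\Gamma.$$

**Theorem 4.2 (Almost All Widths Saturate).**

**(i)** *For every data law, every $\mathbf n$ and every $\eta>0$, all but at most $1/\eta$ integers $s\ge0$ satisfy*
$$\mathrm{OPT}(2^s\mathbf n)-\mathrm{OPT}(2^{s+1}\mathbf n)\le\eta.$$

**(ii)** *If $\Gamma\ge4$, $\mathbf n$ is $\Gamma$-resolved and $\mu,\nu(n_1)\le1/\Gamma$, then*
$$\mathrm{OPT}(\mathbf n)-\mathrm{OPT}(2\mathbf n)\le C(\log\Gamma)^{-1/4}.$$

At these widths Theorem 4.1 applies to every admissible near-minimizer. There can be on the order of $k\log m$ doublings before the SAE memorizes all supports, whereas the number of exceptions does not depend on $m$.

Global optimality is hard to check, but the semantic conclusions do not need it. With $r_{L+1}=0$, define
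$$b_\ell=1+\alpha\big(\tfrac12c_{\ell+1}-\langle r_{\ell+1},v_\ell\rangle\big),\qquad h_\ell=b_\ell v_\ell+\alpha r_{\ell+1},\qquad\xi_\ell=r_\ell-\lambda_\ell h_\ell,\tag{3}$$
and
$$\chi=\sum_{\ell,j}\big\|\mathbb E_\ell[\xi_\ell\xi_\ell^\top\mathbf 1_{j_\ell=j}]\big\|_{\rm op}.$$
The number $\chi$ depends only on the model and the inputs.

**Theorem 4.3 (A Certificate and a Repair Procedure).** *Parts (a)–(c) of Theorem 4.1 hold for every admissible cascade, with $\chi$ in place of $\eta$. From any admissible cascade, at most $C/\eta^2$ rounds of splitting atoms along top eigenvectors reach $\chi\le\eta$. Each round lowers the loss, at most doubles one width, and uses no knowledge of the true features.*

### 4.3 Recovering a Taxonomy

Let the features be the nodes of a forest. Leaves have height 1, roots have height $L$, and each other node's height is one more than that of its children. Let $A(i)$ consist of $i$ and its ancestors. Assume that $i\in S$ implies $A(i)\subseteq S$.

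**Corollary 4.4 (Recovery of the True Hierarchy).** *Fix $k,a,\alpha,L,\lambda_1,\dots,\lambda_L$ and let $\Gamma\to\infty$. Assume the hypotheses of Theorem 4.2(ii), and that:*

1. *each node $i$ of height $\ell$ has $p(\{i\})\ge\Gamma/n_\ell$, and has $p(\{i\})<1/(\Gamma n_{\ell+1})$ if $\ell<L$;*
2. *$p(\{i,i'\})<1/(\Gamma n_1)$ whenever $i$ is a leaf and $i'\notin A(i)$.*

*Take any admissible cascade with loss $\mathrm{OPT}(\mathbf n)+o(1)$. Outside $M_\ell$-mass $o(1)$, a path whose set $T_1$ contains a leaf $i$ has*
$$T_\ell=A(i_\ell),\qquad\text{where } i_\ell\text{ is the node of height }\ell\text{ in }A(i).$$
*With probability $1-o(1)$ over the input, each leaf in $S$ has such paths of total weight at least $1/C$ at every level.*

Thus a Level-1 atom represents *truck and vehicle*, and its parent represents *vehicle*. The corollary uses widely separated widths. Some separation is necessary.

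**Proposition 4.5 (Width Ratio Two Gives Copies).** *Let $L=2$ and $n_1\le2n_2$. On any data, an $\eta$-saturated cascade satisfies $\mathbb E_2\|v_2-v_1\|^2\le\eta/\alpha$.*

The experiments of [1] use $n_1=2n_2$ and report a median sibling coherence of $0.9999$ in several settings. They use TopK encoders, so the proposition does not apply directly. It does suggest checking those groups for duplicates.

## 5 A Separation from Flat SAEs

**Setup.** Take two equally likely domains, each with $q^{10}$ leaves divided evenly among its roots. Domain A has $q^2$ roots and domain B has $q^6$. An input draws two independent uniform leaves from its domain, and $S$ consists of these leaves and their roots. Let the features be orthonormal, let $x=\frac12\sum_{i\in S}f_i$, and let $q\to\infty$.

| Nonempty set | Order of prevalence |
|---|---|
| One A-root | $q^{-2}$ |
| Two A-roots | $q^{-4}$ |
| One B-root | $q^{-6}$ |
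| One leaf, with or without its root | $q^{-10}$ |
| Any other | at most $q^{-12}$ |

**The Cascade Succeeds.** The widths $n_1=q^{11}$ and $n_2=q^8$ satisfy Corollary 4.4 with $\Gamma=q/4$. Level 2 recovers the individual roots of both domains and attaches the leaves correctly, up to vanishing mass.

**Saturated Flat SAEs Fail at Every Width.** Apply Theorem 4.1(d) with $L=1$ to an $o(1)$-saturated SAE of width $n$.

- If $n\ge q^5$, pairs of A-roots have prevalence above $C_1/n$. Atoms representing a single A-root then carry mass $o(1)$.
- If $n\le q^5$, B-roots have prevalence at most $1/(qn)$. Atoms containing a B-root then carry mass $o(1)$.

The cascade avoids this conflict because its Level-1 atoms keep the implication from leaf to root and discard the chance co-occurrence of two roots.

## 6 Conclusion

In a saturated $\ell_1$ cascade, atoms are closed conjunctions of true features, parents generalize their children, and width sets the degree of generalization. This explains how training on decoder weights can recover a hierarchy of inputs. It also suggests weighting atoms by usage and separating the widths of successive levels widely.

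## Appendix A: Limitations

**Objective.** We analyze usage weights, unrestricted encoders and an $\ell_1$ penalty. We do not analyze gradient descent on one-layer encoders. The theorem is false for a pure TopK objective. There the true features form a zero-loss decoder for noiseless data, and that decoder carries no information about the hierarchy.

**Exceptional Widths.** Some exceptions are unavoidable. Take orthonormal features, let $x$ be $(f_1+f_2)/\sqrt2$ or $(f_1+f_3)/\sqrt2$ with equal probability, and allow one atom. As $\lambda_1\to0$, the optimal atom tends to the top principal direction $2f_1+f_2+f_3$, so nesting fails.

**Constants and Data.** The constants are large, and $C_1$ is exponential in $k$. The bounds are not numerically useful at current SAE sizes. They hold on average over activation mass, and they require small coherence and a lower bound on the magnitude of present features.

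## Appendix B: Theoretical Analysis

Put $\delta=\varepsilon^4=\eta+\mu+\nu(n_1)$. We may assume $\delta\le1$ and $k\mu\le1/2$, since otherwise Theorem 4.1 is trivial for large $C$.

### B.1 Preliminaries

For $|T|\le k$, the Gram matrix of $\{f_i\}_{i\in T}$ has eigenvalues within $k\mu$ of 1. Hence
$$\Big\|P_T-\sum_{i\in T}f_if_i^\top\Big\|_{\rm op}\le k\mu,\qquad\|P_Tf_i\|\le\sqrt{2k}\,\mu\quad(i\notin T).\tag{4}$$

Admissibility gives $\|r_\ell\|^2\le c_\ell\le1$ and $\lambda_\ell\|z^\ell\|_1\le1/2$. Thus every $M_\ell$ has mass at most 1. Also $\mathbb E_\ell\varphi\le\mathbb E_{\ell-1}\varphi$ for every $\varphi\ge0$ that does not depend on $j_\ell$. From (3), we get $b_\ell\in[\frac12,\frac52]$ and $\|\xi_\ell\|\le5$.

**Comparison Principle.** For fixed decoders, optimal codes are obtained by minimizing (2) from the top level down. The resulting cost $c^*_\ell(v)$ depends only on the vector $v$ being encoded. Also, $\mathcal L$ is the sum of the first $\ell-1$ terms of (1) and $\alpha^{\ell-1}\mathbb E_{\ell-1}c_\ell$. Neither those terms nor $M_{\ell-1}$ involve Levels $\ell,\dots,L$.

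Suppose that after adding at most $n_\ell$ atoms to Level $\ell$, we have $c^*_\ell(v_{\ell-1})\le c_\ell-\Delta$ on every path. Saturation then gives
$$\alpha^{\ell-1}\,\mathbb E_{\ell-1}\Delta\le\eta.\tag{5}$$
The code witnessing the bound may depend on the whole path, including $S$, because the optimal code is at least as good.

### B.2 Auxiliary Lemmas

**Lemma B.1 (Moving atoms).** *There is a constant $K$ with $10\le K\le C$ and the following property. Let $u$ be a vector-valued function of paths of length $\ell$, with $\|u\|\le1/2$. Suppose that $v_\ell+u$ takes at most $n_\ell$ values on $\{u\ne0\}$. Then*
$$\mathbb E_\ell\big[2\langle\xi_\ell,u\rangle-K\|u\|^2\big]\le C\eta.$$

*Proof.* Write $v=v_\ell$, $\rho=\|v+u\|$ and $v'=(v+u)/\rho$. Add the vectors $v'$ as atoms. Encoding $v'$ with the code of $v$ has cost
$$c'\le c_{\ell+1}+2\langle r_{\ell+1},v'-v\rangle+\|v'-v\|^2.$$
This also holds for $\ell=L$, where $c'=0$. With absolute implied constants,
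$$\rho=1+\langle v,u\rangle+O(\|u\|^2),\qquad\rho(v'-v)=u-\langle v,u\rangle v+O(\|u\|^2).$$
By the definition of $h_\ell$, it follows that
$$\rho(2+\alpha c')\le2+\alpha c_{\ell+1}+2\langle h_\ell,u\rangle+O(\|u\|^2).$$

Fix a path of length $\ell-1$. Let $u_j,\rho_j,v'_j,\xi_{\ell,j}$ refer to its extension by $j$. Replace the coefficient $z_j$ on $w^\ell_j$ by the coefficient $\rho_jz_j$ on $v'_j$. The residual becomes $r_\ell-\sum_jz_ju_j$, and
$$\Big\|\sum_jz_ju_j\Big\|^2\le\|z\|_1\sum_jz_j\|u_j\|^2\le\frac1{2\lambda_\ell}\sum_jz_j\|u_j\|^2.$$
So the cost (2) falls by at least $\Delta=\sum_jz_j(2\langle\xi_{\ell,j},u_j\rangle-K\|u_j\|^2)$ for a suitable $K$. Apply (5). ∎

For a Level-$\ell$ atom $j$, define
$$G_j=\sup_{A\subseteq\{j_\ell=j\}}\frac{\|\mathbb E_\ell[\xi_\ell\mathbf 1_A]\|^2}{M_\ell(A)},\qquad\text{with }0/0=0.$$

**Lemma B.2 (An atom nearly determines its residual).** *At each level, $\sum_jG_j\le C\eta$. For every feature $i$ and every $A\subseteq\{j_\ell=j\}$,*
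$$\mathbb E_\ell\big[|\xi_\ell(i)|\mathbf 1_A\big]\le\sqrt{2G_jM_\ell(A)}.\tag{6}$$
*Moreover,*
$$\mathbb E_\ell\sum_{i\in S}|v_\ell(i)\,\xi_\ell(i)|\le C\sqrt\delta.\tag{7}$$

*Proof.* Choose a set $A_j\subseteq\{j_\ell=j\}$ for each $j$. On $A_j$, let $u$ be the mean of $\xi_\ell$ over $A_j$ divided by $K$. Let $u=0$ elsewhere. Lemma B.1 applies, and taking suprema gives $\sum_jG_j\le C\eta$.

For (6), divide $A$ into two parts according to the sign of $\xi_\ell(i)$, and apply the definition of $G_j$ to each.

For (7), let $H_j=\{i:w^\ell_j(i)^2>2\mu\}$. The Gram matrix of these features has norm at most $1+\mu|H_j|$. Therefore
$$2\mu|H_j|\le\sum_{i\in H_j}w^\ell_j(i)^2\le1+\mu|H_j|.$$
So $\mu|H_j|\le1$, and the middle sum is at most 2.

Let $\pi_j=M_\ell(j_\ell=j)$ and $\pi_{ji}=M_\ell(j_\ell=j,\ i\in S)$, so that $\sum_i\pi_{ji}\le k\pi_j$. By (6) and Cauchy–Schwarz, the indices in $H_j$ contribute at most
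$$\sum_j\sum_{i\in H_j}|w^\ell_j(i)|\sqrt{2G_j\pi_{ji}}\ \le\ 2\sum_j\sqrt{kG_j\pi_j}\ \le\ C\sqrt\eta.$$
The other indices contribute at most $5k\sqrt{2\mu}$. ∎

**Lemma B.3 (Atoms lie in the span of the present features).** *Let $Q=I-P_S$. Then $\mathbb E_\ell\|Qv_\ell\|^2\le C\sqrt\delta$ for all $\ell\ge1$.*

*Proof.* We have $|\mathbb E_\ell\langle\xi_\ell,v_\ell\rangle|\le\sum_j\sqrt{G_j\pi_j}\le C\sqrt\eta$. By (4) and (7), also $\mathbb E_\ell|\langle\xi_\ell,P_Sv_\ell\rangle|\le C\sqrt\delta$. Hence
$$|\mathbb E_\ell\langle\xi_\ell,Qv_\ell\rangle|\le C\sqrt\delta.$$

Put $Y_\ell=\lambda_\ell^{-1}\mathbb E_\ell\langle Qr_\ell,v_\ell\rangle$ and $Y_{L+1}=0$. For $\ell<L$, expanding $v_\ell=r_{\ell+1}+\sum_jz^{\ell+1}_jw^{\ell+1}_j$ gives
$$\mathbb E_\ell\langle Qr_{\ell+1},v_\ell\rangle=\mathbb E_\ell\|Qr_{\ell+1}\|^2+Y_{\ell+1}\ge Y_{\ell+1}.$$
For $\ell=L$ all these terms vanish. Now substitute $r_\ell=\lambda_\ell(b_\ell v_\ell+\alpha r_{\ell+1})+\xi_\ell$ into $Y_\ell$. This yields
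$$Y_\ell\ge\tfrac12\mathbb E_\ell\|Qv_\ell\|^2+\alpha Y_{\ell+1}-C\sqrt\delta.$$
Iterating,
$$\tfrac12\sum_\ell\alpha^{\ell-1}\mathbb E_\ell\|Qv_\ell\|^2\le Y_1+C\sqrt\delta.$$
Finally, let $\hat x=x-r_1$. Since $Qr_1=e-Q\hat x$,
$$Y_1=\mathbb E_0\big[\langle e,\hat x\rangle-\|Q\hat x\|^2\big]\le\frac{\nu(n_1)}{2\lambda_1}.\qquad∎$$

For functions of a path and a feature $i$, write $\varphi\approx_\ell\psi$ if $\mathbb E_\ell\sum_{i\in S}|\varphi-\psi|\le C\varepsilon$. The relation $\approx_{\ell-1}$ implies $\approx_\ell$.

**Lemma B.4 (No cancellation).** *For every $\ell$ there are coefficients, depending on the path and on $i$, such that*
$$h_\ell(i)\approx_\ell\beta\,v_\ell(i),\qquad r_\ell(i)\approx_{\ell-1}\gamma\,v_{\ell-1}(i),\qquad v_\ell(i)\approx_\ell\omega\,v_{\ell-1}(i),$$
*with $\beta\in[\frac12,\frac72]$, $\gamma\in[\lambda_\ell^2/2,1]$ and $\omega\in\{0\}\cup[\lambda_\ell/7,\,2/\lambda_\ell]$.*

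*Proof.* We use downward induction on $\ell$. We have $r_{\ell+1}(i)\approx_\ell\gamma'v_\ell(i)$ with $\gamma'\in[0,1]$. This is the induction hypothesis if $\ell<L$, and it holds with $\gamma'=0$ if $\ell=L$. The first relation follows with $\beta=b_\ell+\alpha\gamma'$.

By (7) and Cauchy–Schwarz,
$$\mathbb E_\ell\sum_{i\in S}\min\{|v_\ell(i)|,|\xi_\ell(i)|\}\le\mathbb E_\ell\sum_{i\in S}|v_\ell(i)\xi_\ell(i)|^{1/2}\le C\varepsilon.$$
Set $\kappa=0$ if $|v_\ell(i)|\le|\xi_\ell(i)|$, and $\kappa=1/(\lambda_\ell\beta)$ otherwise. In the second case,
$$v_\ell(i)-\kappa r_\ell(i)=\frac{\beta v_\ell(i)-h_\ell(i)}\beta-\frac{\xi_\ell(i)}{\lambda_\ell\beta}.$$
Together the two cases give $v_\ell(i)\approx_\ell\kappa r_\ell(i)$.

Sum this relation over $j_\ell$ with weights $z^\ell_j$. We obtain
$$v_{\ell-1}(i)=r_\ell(i)+\sum_jz^\ell_jw^\ell_j(i)\ \approx_{\ell-1}\ \Big(1+\sum_jz^\ell_j\kappa_j\Big)r_\ell(i).$$
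The factor in parentheses lies in $[1,1+\lambda_\ell^{-2}]\subseteq[1,2\lambda_\ell^{-2}]$. Let $\gamma$ be its reciprocal, and let $\omega=\kappa\gamma$. ∎

### B.3 Proof of Theorem 4.1

**Step 1: Coordinates below the threshold vanish.** We show by induction on $\ell$ that
$$\mathbb E_\ell\sum_{i\in S\setminus T_\ell}|v_\ell(i)|\le C\varepsilon.\tag{8}$$
For $\ell=0$ the sum is empty. For $\ell\ge1$, let $D_i=|v_\ell(i)-\omega v_{\ell-1}(i)|$, so that $\mathbb E_\ell\sum_{i\in S}D_i\le C\varepsilon$ by Lemma B.4.

We have $|v_\ell(i)|\le D_i+2|v_{\ell-1}(i)|/\lambda_\ell$. The induction hypothesis therefore gives
$$\mathbb E_\ell\sum_{i\in S\setminus T_{\ell-1}}|v_\ell(i)|\le C\varepsilon.\tag{9}$$

Now let $i\in(S\cap T_{\ell-1})\setminus T_\ell$. If $\omega=0$, then $|v_\ell(i)|=D_i$. Otherwise $\omega v_{\ell-1}(i)\ge\lambda_\ell\theta_{\ell-1}/7=\frac87\theta_\ell$, while $v_\ell(i)<\theta_\ell$. Then $D_i\ge\theta_\ell/7$, so $|v_\ell(i)|\le1\le7D_i/\theta_\ell$. This proves (8).

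**Step 2: Purity and nesting.** By (4),
$$\|v_\ell-P_{T_\ell}v_\ell\|\le\Big\|v_\ell-\sum_{i\in S\cap T_\ell}v_\ell(i)f_i\Big\|\le\|Qv_\ell\|+k\mu+\sum_{i\in S\setminus T_\ell}|v_\ell(i)|.$$
Lemma B.3 gives $\mathbb E_\ell\|Qv_\ell\|\le C\varepsilon$. With (8), this proves (a).

For $i\notin S$, (4) gives $|v_\ell(i)|\le\|Qv_\ell\|+\sqrt{2k}\,\mu$. Markov's inequality yields $M_\ell(T_\ell\not\subseteq S)\le C\varepsilon$. By (9), $T_\ell$ meets $S\setminus T_{\ell-1}$ on mass at most $C\varepsilon$. A union bound over the levels proves (b).

**Step 3: Omitted features remain in the residual.** Put $\sigma=\lambda_\ell^2\theta_{\ell-1}/4$. For $i\in(S\cap T_{\ell-1})\setminus T_\ell$ we have $\gamma v_{\ell-1}(i)\ge2\sigma$, and hence
$$\xi_\ell(i)\ge2\sigma-|r_\ell(i)-\gamma v_{\ell-1}(i)|-|h_\ell(i)-\beta v_\ell(i)|-\tfrac72|v_\ell(i)|.$$
Apply Lemma B.4, (8), (b) and Markov's inequality. Outside a set $B$ of $M_\ell$-mass at most $C\varepsilon$,
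$$\xi_\ell(i)\ge\sigma\qquad\text{for all }i\in T_{\ell-1}\setminus T_\ell.\tag{10}$$

**Step 4: Closure.** Let $\Phi_\ell$ be the sum in (c), and let $i_j$ attain the maximum for atom $j$. Atoms with $T^\ell_j=[m]$ contribute zero and are omitted. Put $A_j=\{j_\ell=j,\ i_j\in T_{\ell-1}\}\setminus B$. By (6) and (10), $M_\ell(A_j)\le2G_j/\sigma^2$. Therefore
$$\Phi_\ell\le C\varepsilon+\sum_jM_\ell(j_\ell=j,\ i_j\in S\setminus T_{\ell-1}).$$
For $\ell=1$ the last sum is zero. For $\ell\ge2$ the code $z^\ell$ depends only on $j'=j_{\ell-1}$, so the sum equals
$$\sum_{j'}\ \sum_{j:\,i_j\notin T^{\ell-1}_{j'}}\lambda_\ell z^\ell_j(j')\,M_{\ell-1}(j_{\ell-1}=j',\ i_j\in S)\ \le\ \tfrac12\Phi_{\ell-1}.$$
Induction proves (c).

**Step 5: Granularity.** We have $M_\ell(j_\ell=j,\ T^\ell_j\subseteq S)\le p(T^\ell_j)$. Sum this over the atoms with $p(T^\ell_j)<1/(\Gamma n_\ell)$ and use (b). These atoms carry mass at most $1/\Gamma+C\varepsilon$, which is the first assertion of (d).

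For the second assertion, put $\tau=\sigma/(4K)$ and $\zeta=\tau\sigma/40$. Choose $C_1\ge2^k(1+4/\zeta)^k$ for every level. Let
$$\mathcal F=\{T:p(T)\ge C_1/n_\ell\}.$$
Since $\sum_Tp(T)\le2^k$, we have $|\mathcal F|\le2^kn_\ell/C_1$. For each $T\in\mathcal F$, take a $\zeta$-net of the radius-2 ball in the range of $P_T$, with at most $(1+4/\zeta)^k$ points. These nets have at most $n_\ell$ points in total.

Let $A$ be the set of paths outside $B$ such that $\|v_\ell-P_{T_\ell}v_\ell\|\le\zeta$ and $T_\ell\cup\{i\}\in\mathcal F$ for some $i\in T_{\ell-1}\setminus T_\ell$. On $A$, take the least such $i$. Choose $u$ so that $v_\ell+u$ is a net point nearest to $P_{T_\ell}v_\ell+\tau f_i$. Put $u=0$ off $A$.

On $A$ we have $\|u-\tau f_i\|\le2\zeta$ and $\|u\|\le2\tau\le1/2$. By (10),
$$2\langle\xi_\ell,u\rangle-K\|u\|^2\ge2\tau\sigma-20\zeta-4K\tau^2=\tau\sigma/2.$$
Lemma B.1 gives $M_\ell(A)\le C\eta$. The paths in $B$ or with $\|v_\ell-P_{T_\ell}v_\ell\|>\zeta$ have mass at most $C\varepsilon$, by (a). This proves (d).

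**Step 6: Coverage.** The set $I=\{i:p(\{i\})\ge k/n_\ell\}$ has at most $n_\ell$ elements. Add its features to Level $\ell$ as atoms, with zero codes at the next level.

Placing a coefficient $y\ge0$ on $f_i$ changes $c_\ell$ by at most $-2y\,r_\ell(i)+y^2+3\lambda_\ell y$. Choose the best $i$ and $y$ on each path. Then (5) gives
$$\mathbb E_{\ell-1}\max_{i\in I}\big(r_\ell(i)-\tfrac32\lambda_\ell\big)_+^2\le C\eta.$$
So outside mass $C\eta$, all $i\in I$ have $r_\ell(i)\le2\lambda_\ell\le\theta_{\ell-1}/2$. For $i\in I\cap T_{\ell-1}$, this implies
$$\sum_jz^\ell_jw^\ell_j(i)\ge\theta_{\ell-1}/2.$$
By (8), (b) and Markov's inequality, outside a further mass $C\varepsilon$ the atoms with $i\notin T^\ell_j$ contribute at most $\theta_{\ell-1}/4$ to each such sum. Since $w^\ell_j(i)\le1$, part (e) follows. ∎

### B.4 Proof of Theorem 4.2

For (i), the differences are nonnegative and sum to at most 1.

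For (ii), we may assume that $\Gamma$ is large. Let $U=\lfloor\frac12\log_2\Gamma\rfloor$. Some $s\in\{1,\dots,U\}$ satisfies
$$\mathrm{OPT}(2^s\mathbf n)-\mathrm{OPT}(2^{s+1}\mathbf n)\le1/U.$$
Take an admissible cascade of widths $2^s\mathbf n$ with loss at most $\mathrm{OPT}(2^s\mathbf n)+1/U$. It is $(2/U)$-saturated, and $\nu(2^sn_1)\le2^s/\Gamma\le\Gamma^{-1/2}$. Thus Theorem 4.1 applies with $\varepsilon\le C\varepsilon_0$, where $\varepsilon_0=(\log\Gamma)^{-1/4}$.

Use part (b), and part (d) with parameter $\Gamma/2^s\ge\sqrt\Gamma$. Outside mass $C\varepsilon_0$, we get $T_\ell\subseteq S$ and $p(T_\ell)\ge1/(\Gamma n_\ell)$. Since $\mathbf n$ is resolved, in fact $p(T_\ell)\ge\Gamma/n_\ell$ outside mass $C\varepsilon_0$.

At most $2^kn_\ell/\Gamma$ sets have this prevalence. For each nonempty one, take a net of the unit sphere of its span, with at most $\Gamma/2^k$ points and mesh $C\Gamma^{-1/k}$. For the empty set, take one arbitrary unit vector. This gives at most $n_\ell$ points.

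Move every Level-$\ell$ atom to the nearest of these points, and write $\tilde v_\ell$ for the moved atom. By (a),
$$\mathbb E_\ell\|v_\ell-\tilde v_\ell\|\le C\varepsilon_0.$$
Keep all the codes, so that the measures $M_\ell$ and the penalties are unchanged. With $\tilde v_0=v_0$, the residual $r_\ell$ moves by at most
$$\|v_{\ell-1}-\tilde v_{\ell-1}\|+\sum_jz^\ell_j\|w^\ell_j-\tilde w^\ell_j\|.$$
This quantity is at most $C$, and its integral is at most $C\varepsilon_0$. The loss therefore rises by at most $C\varepsilon_0$.

The new cascade has at most $n_\ell$ distinct atoms at Level $\ell$, and repeating an atom does not lower the optimal costs $c^*_\ell$. Hence
$$\mathrm{OPT}(\mathbf n)\le\mathrm{OPT}(2^s\mathbf n)+C\varepsilon_0\le\mathrm{OPT}(2\mathbf n)+C\varepsilon_0.\qquad∎$$

### B.5 Proof of Theorem 4.3

Let $\chi_{\ell j}$ be the summands of $\chi$. Cauchy–Schwarz gives $G_j\le\chi_{\ell j}$. The proofs of (6), (7), Lemmas B.3–B.4 and Steps 1–4 use saturation only through the bound $\sum_jG_j\le C\eta$. This proves the first assertion.

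Suppose $\chi>\eta$, and choose a level with $\chi_\ell:=\sum_j\chi_{\ell j}>\eta/L$. Let $y_j$ be a unit top eigenvector of the matrix defining $\chi_{\ell j}$. Since $\|\xi_\ell\|\le5$, we can choose its sign so that
$$\mathbb E_\ell\big[\langle\xi_\ell,y_j\rangle_+\mathbf 1_{j_\ell=j}\big]\ge\chi_{\ell j}/10.$$
Put $\tau=\chi_\ell/(10K)\le1/4$. Let $u=\tau y_{j_\ell}$ where $\langle\xi_\ell,y_{j_\ell}\rangle>0$, and $u=0$ elsewhere. Then
$$\mathbb E_\ell\big[2\langle\xi_\ell,u\rangle-K\|u\|^2\big]\ge\frac{\tau\chi_\ell}5-K\tau^2=\frac{\chi_\ell^2}{100K}.$$

Here $u$ depends only on $j_\ell$ and the node being encoded. The construction in Lemma B.1 therefore defines an explicit cascade, in which each new atom inherits the code of its original. The loss falls by at least $\eta^2/C$, and restoring admissibility does not raise it. Since the loss lies in $[0,1]$, there are at most $C/\eta^2$ rounds. ∎

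### B.6 Proofs of Corollary 4.4 and Proposition 4.5

*Proof of Corollary 4.4.* By Theorem 4.2(ii), the cascade is $o(1)$-saturated. Discard the paths on which (b) or (d) fails at some level. They have mass $o(1)$. For large $\Gamma$ we also have $\Gamma\ge\max(C_1,k)$.

Suppose $T_1$ contains the leaf $i$. The first assertion of (d) and hypothesis 2 give $T_1\subseteq A(i)$. Every subset of $A(i)\subseteq S$ has prevalence at least $p(\{i\})\ge C_1/n_1$. The second assertion of (d) therefore gives $T_1=A(i)$.

Now suppose $T_{\ell-1}=A(i_{\ell-1})$. By hypothesis 1 and (d), $T_\ell$ omits $i_{\ell-1}$. With (b), this gives $T_\ell\subseteq A(i_\ell)$. Every subset of $A(i_\ell)$ has prevalence at least $C_1/n_\ell$, so (d) gives equality.

For the last assertion, also discard the paths on which (e) fails. By Markov's inequality, with probability $1-o(1)$ the discarded paths starting from a given input have total weight $o(1)$. For such an input and any leaf $i\in S$, apply (e) successively to $i_1,\dots,i_\ell$. The retained paths through $i$ have weight at least $\prod_{t\le\ell}(\lambda_t\theta_{t-1}/4)-o(1)$. ∎

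*Proof of Proposition 4.5.* Write $\lambda=\lambda_2$. Since $n_1\le2n_2$, a cascade of doubled widths can copy every Level-1 atom to Level 2 and encode it with coefficient $1-\lambda$. Each atom then costs $2\lambda-\lambda^2$. Saturation gives
$$\alpha\,\mathbb E_1\big[c_2-(2\lambda-\lambda^2)\big]\le\eta.$$
Because all atoms are unit vectors, expanding the squares shows that
$$c_2-(2\lambda-\lambda^2)=\|r_2-\lambda v_1\|^2+\lambda\sum_jz^2_j\|w^2_j-v_1\|^2.$$
The integral of the last term is $\mathbb E_2\|v_2-v_1\|^2$. ∎
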